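\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\dist}{\operatorname{dist}}
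\newcommand{\stest}{s_{\mathrm{test}}}
\newcommand{\sest}{s_{\mathrm{est}}}

\begin{document}

\title{Minimax Rates for Testing Hierarchies and Repeated Motifs\\
in Stochastic Blockmodels with Mislabeled Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tests of Al-Qadhi, Levin and Lyzinski for hierarchy and repeated motifs
in a stochastic blockmodel take the block of every vertex as known. We
determine what can be achieved when up to a fraction $\eps$ of the labels in
each block are wrong. We consider $n$ vertices, a fixed hierarchy with blocks
of comparable sizes, a known sparsity level $\rho\ge 1/n$, errors that do not
depend on the edges, and a known $\eps$ below a constant determined by the
number of blocks. The smallest detectable departure from the hierarchy is
then, up to constants,
\[
\frac{(1+\eps\sqrt n)^{1-1/\kappa}}{n\sqrt\rho},
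\]
where $\kappa$ is the maximum degree of the tree. Thus order $\sqrt n$ wrong
labels can be tolerated with no loss in rate, and no test tolerates more.
Beyond that point the exponent depends on the branching of the hierarchy,
and not on its depth or number of blocks. For dense networks and constant
$\eps$, every binary hierarchy of depth at least two has rate $n^{-2/3}$. For
a network made of copies of one $k$-block motif, as in the two-hemisphere
model of the brain, the same formula holds with $\kappa=k$. These are also
the minimax estimation rates, whereas an unstructured model with $K$ blocks
has $\kappa=K$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many networks arrive with a grouping of their vertices already attached. The
voxels of a brain scan are assigned to regions by an atlas, and the members
of an organization are assigned to units by a directory. Such groupings are
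often nested, and they suggest questions about how the network is built. Do
two large groups interact at a single rate? Does the same pattern of
connections recur inside different groups?

\citet{ALL25} formalize these questions through the repeated motif
hierarchical stochastic blockmodel (RMHSBM), a submodel of the stochastic
blockmodel \citep[SBM;][]{HLL83} in which many block probabilities are tied
together. They compare the two models by likelihood ratios and by BIC. For a
fixed number of blocks of comparable sizes, their Theorem~3.6 shows that BIC
detects violations of the ties of size $\omega(\sqrt{\log n}/n)$. Their main
application asks whether the two hemispheres of the brain, with $35$ regions
each, are copies of one motif.

These results assume that the supplied labels are the true ones. An atlas,
however, will place some voxels in the wrong region, and it need not make the
same mistakes on both sides of the brain. Label errors can therefore create
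an asymmetry or conceal one. The network carries some evidence about these
errors, and we ask how much of the known-label guarantee the best possible
use of that evidence can preserve.

For a fixed model and a small enough error fraction $\eps$, we answer this
question up to constant factors. The answer covers every hierarchy without
ties and both RMHSBMs used in the experiments of \citet{ALL25}. It also gives
a precise form to their expectation that structure should improve
estimation. With exact labels and a fixed number of blocks, tying parameters
changes only the constant in the minimax error. With inexact labels, it can
change the exponent.

\subsection{Hierarchies and uncertain labels in network inference}

Hierarchical blockmodels have been studied by \citet{CMN08}, \citet{LTAPP17}
and \citet{Li22}, among others, mainly with the aim of recovering the
hierarchy. For comparing networks, \citet{GGCL20} give minimax rates under a
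known vertex correspondence, while \citet{NPA24} and \citet{Dan26} study
tests that use no correspondence. The closest work in motivation is that of
\citet{SL22}. They analyze the power lost by particular two-sample tests when
the labels in a known subset of the vertices may be shuffled. Here the
affected vertices are unknown, and the lower bounds apply to all tests.

A second line of work lets an adversary rewrite part of the network.
\citet{LM22} and \citet{HHMRS26} study the recovery of communities in such
models. \citet{AJKSZ22} show that the parameter of a dense
Erd\H{o}s--R\'enyi graph with $\eps n$ corrupted vertices can be estimated at
the optimal rate $1/n+\eps/\sqrt n$, up to logarithms. This is the formal
limit $\kappa\to\infty$ of our formula. A mislabeled vertex is less harmful
than a corrupted one, because it still behaves like a member of some block.

\subsection{Mixtures and moment matching}

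The vertices that share a supplied label form a mixture of the true blocks,
and we borrow two ideas from the theory of mixtures. The first is that
moments govern the rate when components are close together.
\citet{HK18} and \citet{WY20} obtain the rate $n^{-1/(4k-2)}$ for
$k$-component mixtures in this way, the latter by polynomial interpolation.
In a related spirit, \citet{DC26} exhibit distinct latent structure
blockmodels whose subgraph densities agree up to a given maximum degree. The
second idea is to handle distant components with the empirical characteristic
function, as in \citet{CJ10} and \citet{KG24}. The latter show that a
Gaussian location can be estimated at the parametric rate when up to
$\sqrt n$ observations have shifted means. Beyond that point their rate
improves on the rate for arbitrary contamination by a logarithmic factor.

Our problem differs in two respects. First, the components of the mixtures
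are the rows of the block matrix under test. The main step of the paper is to
show that polynomials of degree $\kappa$ suffice to locate the rows of a
hierarchical matrix, uniformly over all scales in the matrix. Second, the
observations at different vertices are dependent, so the usual lower bounds
for product measures do not apply.

\section{Background and Setup}\label{sec:setup}

For a vector or matrix, $|\cdot|$ denotes the largest modulus of an entry.
Distances and Lipschitz constants refer to this norm. We write $B_a$ for row
$a$ of a matrix $B$, viewed as a column vector.

\subsection{Hierarchical and repeated motif models}

Let $T$ be a rooted tree whose leaves are the blocks $[K]$, with $K\ge2$, and
whose internal nodes have at least two children. We identify each node with
the set of leaves below it. Let $\Delta(T)$ be the maximum degree of $T$. A
node with $k$ children has degree $k$ if it is the root and degree $k+1$
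otherwise, so $\Delta(T)\le K$.

\begin{defn}[Hierarchical model]
The space $\calH_T$ consists of the symmetric $K\times K$ matrices that are
constant on $C\times C'$ whenever $C$ and $C'$ are distinct siblings in $T$.
\end{defn}

If $t$ is a node and $B\in\calH_T$, then the rows indexed by $t$ agree
outside $t$, and every other row is constant on $t$. If $T$ is a star, that
is, has depth one, then $\calH_T$ is the unstructured SBM and $\Delta(T)=K$.

\begin{defn}[Repeated motif model]\label{def:rm}
Fix nodes of $T$, called metablocks, that partition $[K]$, and assign a motif
to each. Metablocks with the same motif have isomorphic subtrees, with a
given correspondence between their leaves. An RMHSBM is a subspace
$\calM\subseteq\calH_T$ obtained by requiring metablocks with the same motif
to have the same diagonal submatrix, and possibly by imposing equalities
among the entries that join distinct metablocks.
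\end{defn}

This includes the conditional RMHSBM of \citet{ALL25}. In the
\emph{one-motif model}, the root has $m\ge2$ children, each the parent of
$k\ge2$ leaves. The $m$ diagonal submatrices are equal, and all remaining
entries share one value. The two-hemisphere model is the case $m=2$, $k=35$.

\subsection{Blockmodels with mislabeled vertices}

We observe labels $\tau:[n]\to[K]$, and we put $V_a=\tau^{-1}(a)$ and
$n_a=\#V_a$. The network is generated from true labels $\sigma:[n]\to[K]$,
which are unknown and nonrandom. Its adjacency matrix is symmetric and
hollow, with
\[
A_{vv'}\sim\Bern(\rho B_{\sigma(v)\sigma(v')})
\quad\text{independently over } v<v'.
\]
Here $B\in[0,1]^{K\times K}$ is symmetric and $\rho$ sets the sparsity.

\begin{defn}[Accuracy of the labels]
The confusion matrix is the stochastic matrix with entries
$\Pi_{ab}=\#\{v\in V_a:\sigma(v)=b\}/n_a$. The labels are $\eps$-accurate if
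$\Pi_{aa}\ge1-\eps$ for every $a$.
\end{defn}

\begin{rem}
The procedures of \citet{ALL25} are functions of the edge densities between
the sets $V_a$. These densities concentrate around $\rho\,\Pi B\Pi^T$, and
$\Pi B\Pi^T$ can differ from $B$ by order $\eps$. Widening the acceptance
region to cover this bias gives a test that detects departures of order
$\eps+1/(n\sqrt\rho)$. The test below does much better by using the degrees
of individual vertices.
\end{rem}

\section{Main Results}\label{sec:results}

Given a model $\calM\subseteq\calH_T$, we wish to test
\begin{equation}\label{eq:hyp}
H_0:\ B\in\calM\qquad\text{against}\qquad H_1:\ \dist(B,\calM)\ge s,
\end{equation}
where under both hypotheses $\sigma$ is arbitrary subject to $\eps$-accuracy.
Fix $\alpha\in(0,1/2)$. The minimax separation $\stest$ is the infimum of the
$s$ for which some test has worst-case type~I and type~II errors summing to
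at most $\alpha$. The minimax estimation error $\sest$ is the infimum of the
$s$ for which some estimator satisfies $\bbP(|\widehat B-B|>s)\le\alpha$
throughout $H_0$.

\begin{ass}\label{ass:main}
The model $\calM$ is fixed, and $n_a\ge\beta n$ for every $a$, where
$\beta>0$ is fixed. The quantities $\rho\in[1/n,1]$ and $\eps\in[0,\eps_0]$
are known and may vary with $n$. Here $\eps_0=\eps_0(K)>0$ is the constant of
Lemma~\ref{lem:poly}.
\end{ass}

Throughout, we write
\[
\lambda=\sqrt{n\rho}\qquad\text{and}\qquad
\psi_\kappa=\frac{(1+\eps\sqrt n)^{1-1/\kappa}}{n\sqrt\rho}.
\]
Constants may depend on $\calM$, $\alpha$ and $\beta$, but never on $n$,
$\rho$, $\eps$, $B$ or $\sigma$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, for all sufficiently large $n$, we have
$\stest\asymp\sest\asymp\psi_\kappa$ in each of the following cases.
\begin{itemize}
\item[i.] $\calM=\calH_T$, the tree $T$ is not a star, and $\kappa=\Delta(T)$.
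\item[ii.] $\calM$ is an RMHSBM with at least two motifs, the maximum degree
of $T$ is attained at a metablock or a descendant of one, and
$\kappa=\Delta(T)$.
\item[iii.] $\calM$ is the one-motif model with $k$ blocks in each copy, and
$\kappa=k$.
\end{itemize}
For the unstructured SBM, $\sest\asymp\psi_K$. For every
$\calM\subseteq\calH_T$, both $\stest$ and $\sest$ are
$O(\psi_{\Delta(T)})$.
\end{thm}

The proof is completed in Appendix~\ref{app:main}, using the results of the
next two subsections. In cases i--iii, the known-label rate $1/(n\sqrt\rho)$
is attainable if and only if $\eps n=O(\sqrt n)$. Similarly, for constant
$\rho$, no procedure retains the guarantee $\omega(\sqrt{\log n}/n)$ of
\citet{ALL25} once $\eps n\gg\sqrt n\,(\log n)^{\kappa/(2\kappa-2)}$.

\subsection{Lower Bounds from Collinear Blocks}

The hard examples give each block a latent position and place $\kappa$ of
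these positions on a line. Moving one position along the line can be offset
by changing the label errors, in such a way that the first $\kappa-1$ moments
of the latent position of a vertex are preserved.

Let $\kappa\ge2$, let $\theta_1,\dots,\theta_K$ be points of a Euclidean
space, and let $J\subset[K]$. Suppose that each $a\in J$ has a direction
$w_a$ such that
\begin{equation}\label{eq:line}
\theta_a+jw_a\in\{\theta_b:b\notin J\}\qquad\text{for }j=1,\dots,\kappa-1.
\end{equation}
Let $G^h$ be the Gram matrix of the points after $\theta_a$ is replaced by
$\theta_a+hw_a$ for every $a\in J$.

\begin{prop}\label{prop:lower}
There are constants $c,C>0$, depending only on this configuration, with the
following property. Let $\rho\in[1/n,1]$, $\min_an_a\ge\beta n$,
$0<\eps\le1$, $0<r\le c$ and $h=c\eps$. Then the matrices
\[
B^{(0)}=\tfrac12\one\one^T+\frac r\lambda G^0,\qquad
B^{(1)}=\tfrac12\one\one^T+\frac r\lambda G^h
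\]
have entries in $[1/4,3/4]$. Given $N$ independent networks with the same
$B$, each with its own $\eps$-accurate labels, every test of $B=B^{(0)}$
against $B=B^{(1)}$ has worst-case errors summing to at least
\[
1-C\sqrt{Nn}\,\eps r^\kappa-2KN\exp(-\beta\eps n/3).
\]
\end{prop}

A proof is given in Appendix~\ref{app:lower}. \citet{ALL25} also pool
networks across a population. With exact labels, $N$ networks reduce the
separation by a factor of $\sqrt N$. With inexact labels the gain is far
smaller.

\begin{thm}\label{thm:pop}
In cases i--iii of Theorem~\ref{thm:main}, under Assumption~\ref{ass:main},
suppose that $\eps\ge n^{-1/2}$. Suppose that we observe
$N\le\exp(\beta\eps n/4)$ independent networks with the same $B$, each with
its own $\eps$-accurate labels. For all sufficiently large $n$, the minimax
separation in~\eqref{eq:hyp} is at least $cN^{-1/(2\kappa)}\psi_\kappa$,
where $c>0$ does not depend on $N$.
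\end{thm}

This is also proved in Appendix~\ref{app:main}.

\subsection{A Rate-Optimal Test}

We construct a confidence set for $(B,\Pi)$. For a vertex $v$, define its
degree profile $X_v\in\R^K$ and a generating function $W_v$ by
\[
X_{vb}=\frac1{\rho n_b}\sum_{v'\in V_b}A_{vv'},\qquad
W_v(\omega)=\prod_{b=1}^K\prod_{v'\in V_b}
\Big(1+\ii\frac{\lambda\omega_b}{\rho n_b}A_{vv'}\Big).
\]
A \emph{candidate} is a pair $(B,\Pi)$ in which $B\in[0,1]^{K\times K}$ is
symmetric and $\Pi$ is stochastic with diagonal entries at least $1-\eps$.
For a candidate, put
\[
\mu_a=\Pi B_a,\qquad
q_a(\omega)=\frac12\sum_{b,c}\frac n{n_b}\,\omega_b^2\,\Pi_{bc}B_{ac}^2,
\qquad
\Psi_a(\omega)=\exp\{\ii\lambda\,\omega\cdot\mu_a+\rho q_a(\omega)\}.
\]
Let $\calG$ be the set of $\sqrt\rho$-Lipschitz functions from $\R^K$ to
$[-1,1]$. Let $\calC$ be the set of candidates such that, for all $a\in[K]$,
$\omega\in[-1,1]^K$ and $g\in\calG$,
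\begin{align}
\Big|\frac1{n_a}\sum_{v\in V_a}W_v(\omega)g(X_v)
-\sum_b\Pi_{ab}\Psi_b(\omega)g(\mu_b)\Big|&\le\frac{C_0}{\sqrt n},
\label{eq:C1}\\
\Big|\frac1{n_a}\sum_{v\in V_a}X_v-\sum_b\Pi_{ab}\mu_b\Big|
&\le\frac{C_0}{\lambda\sqrt n}.\label{eq:C2}
\end{align}
Our test rejects $H_0$ when no member of $\calC$ has $B\in\calM$. Its level
is controlled by the following lemma, proved in Appendix~\ref{app:cover}.

\begin{lem}\label{lem:cover}
Under Assumption~\ref{ass:main}, there is a constant $C_0=C_0(K,\alpha,\beta)$
such that, for all sufficiently large $n$, every $B$ and every
$\eps$-accurate labeling, the true pair $(B,\Pi)$ belongs to $\calC$ with
probability at least $1-\alpha/2$.
\end{lem}

Its power comes from a deterministic property of $\calC$, proved in
Appendix~\ref{app:diam}.

\begin{thm}\label{thm:diam}
Under Assumption~\ref{ass:main}, let $(B,\Pi)$ and $(B',\Pi')$ belong to
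$\calC$. If $B\in\calH_T$, then $|B-B'|=O(\psi_{\Delta(T)})$. If $B$ belongs
to the one-motif model with $k$ blocks in each copy, then
$|B-B'|=O(\psi_k)$.
\end{thm}

No structure is required of $B'$, and the definition of $\calC$ does not
involve $T$. The set $\calC$ is therefore valid over all SBMs, and it shrinks
at the faster rate whenever the truth is hierarchical, even if the tree is
unknown.

The tree enters the proof only through the next lemma, proved in
Appendix~\ref{app:poly}. For a polynomial $F$ on $\C^K$, let $\|F\|$ be the
sum of the moduli of its coefficients.

\begin{lem}\label{lem:poly}
There are $\eps_0\in(0,1/4]$ and $C$, depending only on $K$, with the
following property. Let $Z$ be a complex symmetric matrix with $|Z|\le1$.
Suppose that $Z$ satisfies the equalities defining $\calH_T$ and
$\kappa=\Delta(T)$, or those defining the one-motif model and $\kappa=k$. Let
$y=Z_a$ be a row, let $y'\in\C^K$, and let $E\in\R^K$ satisfy
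$\sum_b|E_b|\le8\eps$, where $\eps\le\eps_0$. If
\begin{equation}\label{eq:moment}
\Big|F(y')-F(y)-\sum_bE_bF(Z_b)\Big|\le\eta\|F\|
\end{equation}
for every polynomial $F$ of degree at most $\kappa$, then
$|y'-y|\le C(\eta+\eta^{1/\kappa}\eps^{1-1/\kappa})$.
\end{lem}

The reason for the degree $\Delta(T)$ can be seen at a single node $t$. The
difference of two coordinates in $t$ vanishes on all rows outside $t$, and a
coordinate outside a child of $t$ is constant on the rows of that child. One
linear factor can thus account for everything that lies beyond one neighbor
of $t$. The work lies in making this uniform when entries of $Z$ nearly
coincide at several different scales.

\section{Application: Symmetry Between Brain Hemispheres}\label{sec:app}

Table~\ref{tab:rates} evaluates Theorem~\ref{thm:main} for several models on
the $70$ regions considered by \citet{ALL25}. The last row is their
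connectome model. Our hard instance for that model mislabels vertices within
a single hemisphere and keeps the connectivity between hemispheres constant.
Knowing the hemisphere of every voxel would therefore not improve the rate.
In the range of Theorem~\ref{thm:pop}, pooling $N$ subjects improves it by a
factor of at most order $N^{1/70}$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model on $70$ blocks & $\kappa$ & Rate\\ \hline
Unstructured SBM (estimation) & $70$ & $n^{-1/2-1/140}$\\ \hline
Any binary hierarchy & $3$ & $n^{-2/3}$\\ \hline
Two hemispheres, no repeated motif & $36$ & $n^{-1/2-1/72}$\\ \hline
Two hemispheres, one repeated motif & $35$ & $n^{-1/2-1/70}$\\ \hline
\end{tabular}
\caption{Minimax rates for constant $\rho$ and a small constant $\eps>0$.
With exact labels, every rate in the table is $n^{-1}$.}
\label{tab:rates}
\end{table}

Their second simulation model divides $70$ blocks among seven metablocks with
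three motifs. Some metablock has at least ten blocks, so case~ii applies, and
$\kappa$ is one more than the size of the largest motif. These statements are
asymptotic. We have not evaluated the constants, and we draw no conclusion
about their data.

\section{Discussion and Conclusion}\label{sec:conclusion}

We have found the exact order of the price paid for inexact labels in testing
a fixed hierarchy or a repeated motif. The price is a worst-case one. It
comes from blocks whose connection profiles are too close for single vertices
to be classified. For a fixed $B$ with distinct rows and degrees growing
faster than $\log n$, the labels can be recovered from the network, and the
known-label rate returns \citep{BCCZ13}.

Several questions remain. For RMHSBMs outside cases ii and iii we have only
the upper bound, and case iii shows that ties can lower the exponent. In
every case settled here, the lower bound uses $\kappa$ distinct collinear
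rows, and it is natural to ask whether the largest possible number of such
rows always gives the exponent. We have not proved an upper bound to match
Theorem~\ref{thm:pop} for growing $N$, and we have not studied the cost of
computing $\calC$. It would also be useful to treat a growing number of
blocks, all $\eps<1/2$, and labels estimated from the same network.

\appendix
\section*{Appendix}

We first record three standard facts. We then prove the results of the two
subsections of Section~\ref{sec:results}, and finally deduce
Theorems~\ref{thm:main} and~\ref{thm:pop}.

\section{Supporting results}\label{app:supp}

The first fact is a case of the variance drop inequality \citep{MB07}.

\begin{lem}\label{lem:var}
Suppose that a random graph has independent edges, and that $f_v$ is a
complex function of the edge indicators at vertex $v$. Then
$\Var(\sum_vf_v)\le2\sum_v\Var(f_v)$.
\end{lem}

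\begin{proof}
Expand each $f_v$ in the orthonormal basis of products of standardized edge
indicators, omitting nonrandom edges. A nonempty product occurs in at most
two of the expansions. Apply $|x+x'|^2\le2|x|^2+2|x'|^2$ to its coefficients.
\end{proof}

Second, if $f$ is entire on $\C^K$, then Cauchy's integral formula gives
\begin{equation}\label{eq:cauchy}
\sup_{|\omega|\le1}|f(\omega)|^2\le4^K\int|f(\omega)|^2\,d\omega,
\end{equation}
where the integral is with respect to the uniform probability measure on the
torus $|\omega_1|=\dots=|\omega_K|=2$. Third, a bounded real Lipschitz
function on a subset of $\R^K$ extends to $\R^K$ with the same bound and
Lipschitz constant.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Since $\lambda\ge1$, the entries lie in $[1/4,3/4]$ when $c$ is small.

\paragraph{Two priors with matching moments.}
Let $L_0,\dots,L_{\kappa-1}$ be the Lagrange polynomials for the points
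$0,\dots,\kappa-1$, and define the signed measure
\[
\nu=\delta_h-\sum_{j=0}^{\kappa-1}L_j(h)\delta_j
=(\delta_h-\delta_0)-\sum_{j=1}^{\kappa-1}L_j(h)(\delta_j-\delta_0).
\]
It annihilates polynomials of degree below $\kappa$, and $L_j(h)=O(h)$ for
$j\ge1$. Hence, for $x_0\in[0,\kappa]$, the moments
$m_j(x_0)=\int(x-x_0)^j\,\nu(dx)$ satisfy
\begin{equation}\label{eq:mj}
m_j(x_0)=0\quad(j<\kappa),\qquad |m_j(x_0)|\le C^jh\quad(j\ge\kappa).
\end{equation}
For small $c$ we have $L_0(h)=\prod_{j=1}^{\kappa-1}(1-h/j)\in[1/2,1]$. Put
$\gamma=(1-\eps/4)/L_0(h)\le2$, and for $t\in[0,1]$ define
\[
\pi_0=\Big(1-\frac\eps4\Big)\delta_0
+\frac{\eps}{4(\kappa-1)}\sum_{j=1}^{\kappa-1}\delta_j,\qquad
\pi_t=\pi_0+t\gamma\nu.
\]
For small $c$ these are probability measures. The measure $\pi_1$ is
supported on $\{h,1,\dots,\kappa-1\}$ and gives mass $\gamma\ge1-\eps/4$ to
$h$.

In each of the $N$ networks, and for each vertex $v\in V_a$ with $a\in J$,
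draw $\xi_v\sim\pi_t$ independently and give $v$ the position
$\vartheta_v=\theta_a+\xi_vw_a$. Give every other vertex the position
$\vartheta_v=\theta_{\tau(v)}$. Join vertices $v,v'$ of the same network
independently with probability
\[
p_{vv'}=\rho\Big(\frac12+\frac r\lambda
\langle\vartheta_v,\vartheta_{v'}\rangle\Big).
\]
For small $c$ we have $p_{vv'}\in[\rho/4,3\rho/4]$, so
$p_{vv'}(1-p_{vv'})\ge\rho/16$. Let $\bbP_t$ be the law of the $N$ networks.

By~\eqref{eq:line}, $\bbP_0$ is a mixture over true labelings of blockmodels
with matrix $B^{(0)}$, and $\bbP_1$ is such a mixture with matrix $B^{(1)}$.
In both, vertices are mislabeled independently, each with probability at most
$\eps/4$. By the Chernoff bound, $\eps$-accuracy fails in some network with
probability at most $KN(e/4)^{\beta\eps n}\le KN\exp(-\beta\eps n/3)$. It
remains to bound the total variation distance between $\bbP_0$ and $\bbP_1$
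by $C\sqrt{Nn}\,\eps r^\kappa$.

\paragraph{Differentiating along the path.}
Given $\xi$, let $\Lambda_v(x)$ be the likelihood ratio for changing $\xi_v$
to $x$ while keeping all other positions. Writing $w=w_{\tau(v)}$, we have
\[
\Lambda_v(x)=\prod_{v'\ne v}\Big(1+\frac{\rho r}{\lambda}(x-\xi_v)
\langle w,\vartheta_{v'}\rangle
\frac{A_{vv'}-p_{vv'}}{p_{vv'}(1-p_{vv'})}\Big),
\]
where $v'$ ranges over the network containing $v$. Put
$S_v=\int\Lambda_v(x)\,\nu(dx)$. For any event $\calE$ determined by the
networks, differentiating the product prior gives
\begin{equation}\label{eq:deriv}
\frac d{dt}\bbP_t(\calE)
=\gamma\sum_v\E_t\int\bbP(\calE\mid\xi_v=x,\ \xi_{-v})\,\nu(dx)
=\gamma\,\E_t\Big[\one_{\calE}\sum_vS_v\Big].
\end{equation}
Given $\xi$, the edges are independent, $S_v$ depends only on the edges at
$v$, and $\E[S_v\mid\xi]=\nu(\R)=0$. Moreover,
\[
\E[\Lambda_v(x)\Lambda_v(x')\mid\xi]
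=\prod_{v'\ne v}\big(1+u_{v'}(x-\xi_v)(x'-\xi_v)\big),\qquad
u_{v'}=\frac{\rho^2r^2\langle w,\vartheta_{v'}\rangle^2}
{\lambda^2p_{vv'}(1-p_{vv'})}\le\frac{Cr^2}n.
\]
The $j$th elementary symmetric polynomial of the $u_{v'}$ is at most
$(Cr^2)^j/j!$. Expanding the product and using~\eqref{eq:mj}, we obtain
\[
\E[S_v^2\mid\xi]\le\sum_{j\ge\kappa}\frac{(Cr^2)^j}{j!}\,m_j(\xi_v)^2
=O(\eps^2r^{2\kappa}).
\]
Lemma~\ref{lem:var}, applied given $\xi$ to the disjoint union of the
networks, shows that $\E_t(\sum_vS_v)^2=O(Nn\eps^2r^{2\kappa})$. So
\eqref{eq:deriv} is $O(\sqrt{Nn}\,\eps r^\kappa)$, and integrating over $t$
finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $(B,\Pi)$ be the true pair, and let $v$ be a vertex with $\sigma(v)=b$.
Then $\E X_v=\mu_b+O(1/n)$, and each coordinate of $X_v$ has variance
$O(\lambda^{-2})$. By Lemma~\ref{lem:var} and $\lambda\le\sqrt n$, the left
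side of~\eqref{eq:C2} has expectation $O(1/(\lambda\sqrt n))$.

For~\eqref{eq:C1}, put $z_c=\lambda\omega_c/(\rho n_c)$. When $|\omega|\le2$
we have $z_c=O(1/\lambda)$ and $\rho z_c=O(n^{-1/2})$. For real $\omega$, the
expansion $\log(1+\ii x)=\ii x+x^2/2+O(|x|^3)$ gives
\begin{equation}\label{eq:EW}
\E W_v(\omega)=\prod_{v'\ne v}\big(1+\ii\rho z_{\tau(v')}B_{b\sigma(v')}\big)
=\Psi_b(\omega)+O(n^{-1/2}).
\end{equation}
For complex $\omega$ with $|\omega|\le2$, the identity
$|1+\ii z|^2=1-2\operatorname{Im}z+|z|^2$ gives
\[
\E|W_v(\omega)|^2
\le\exp\Big\{\sum_{v'\ne v}\rho B_{b\sigma(v')}
\big(|z_{\tau(v')}|^2-2\operatorname{Im}z_{\tau(v')}\big)\Big\}
=\exp\{O(1)-2\lambda\operatorname{Im}\omega\cdot\mu_b\}.
\]
Thus the entire function $\exp(-\ii\lambda\,\omega\cdot\mu_b)W_v(\omega)$ has
bounded second moment on $|\omega|\le2$. The prefactor has modulus one for
real $\omega$, and it is the same for all $v$ in
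$V_{ab}=V_a\cap\sigma^{-1}(b)$. By~\eqref{eq:cauchy} and Lemma~\ref{lem:var},
with suprema over $\omega\in[-1,1]^K$,
\begin{equation}\label{eq:sup}
\E\sup_\omega|W_v|^2=O(1),\qquad
\E\sup_\omega\Big|\sum_{v\in V_{ab}}(W_v-\E W_v)\Big|^2=O(n).
\end{equation}
By~\eqref{eq:EW}, for all $\omega$ and $g$ simultaneously, the left side
of~\eqref{eq:C1} is at most
\[
\frac{\sqrt\rho}{n_a}\sum_{v\in V_a}|X_v-\mu_{\sigma(v)}|\sup_\omega|W_v|
+\frac1{n_a}\sum_b\sup_\omega\Big|\sum_{v\in V_{ab}}(W_v-\E W_v)\Big|
+O(n^{-1/2}).
\]
Since $\sqrt\rho/\lambda=n^{-1/2}$, the Cauchy--Schwarz inequality
and~\eqref{eq:sup} show that this has expectation $O(n^{-1/2})$. The lemma
follows from Markov's inequality with $C_0$ large.\qed

\section{Proof of Theorem~\ref{thm:diam}}\label{app:diam}

Let $\kappa$ be $\Delta(T)$ or $k$, as appropriate. Primes denote quantities
computed from $(B',\Pi')$. As $\eps\le1/4$, the rows of $\Pi^{-1}$ and
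$(\Pi')^{-1}$ have $\ell_1$ norm at most $2$. By~\eqref{eq:C1}, for all $a$,
$\omega\in[-1,1]^K$ and $g\in\calG$,
\begin{equation}\label{eq:two}
\sum_b\Pi_{ab}\Psi_b(\omega)g(\mu_b)
-\sum_b\Pi'_{ab}\Psi'_b(\omega)g(\mu'_b)=O(n^{-1/2}).
\end{equation}

\paragraph{Step 1: a crude bound.}
Take $\omega=0$ and $g=\sqrt\rho f$, where $f$ is $1$-Lipschitz and bounded
by $1$. Then
\begin{equation}\label{eq:W1}
\sum_b\Pi_{ab}f(\mu_b)-\sum_b\Pi'_{ab}f(\mu'_b)=O(1/\lambda).
\end{equation}
For $f(x)=(|\mu_a-\mu'_a|-|x-\mu_a|)_+$, the left side is at least
$(1-2\eps)|\mu_a-\mu'_a|$. Hence $|\mu_a-\mu_a'|=O(1/\lambda)$ for all $a$,
and~\eqref{eq:W1} yields $\sum_b(\Pi-\Pi')_{ab}f(\mu_b)=O(1/\lambda)$ for
every such $f$. Because $B_b=\Pi^{-1}\mu_b$, both $B_{bc}$ and $B_{bc}^2$ are
$4$-Lipschitz functions of $\mu_b$. Therefore $(\Pi-\Pi')B=O(1/\lambda)$, and
the same holds with $B$ replaced by its entrywise square. Now use the
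identity
\begin{equation}\label{eq:id}
\Pi'(B'-B)=(\Pi'B'-\Pi B)+(\Pi-\Pi')B,
\end{equation}
in which the first term on the right has columns $\mu'_a-\mu_a$. It gives
$|B-B'|=O(1/\lambda)$, and consequently
$q_b(\omega)-q_b'(\omega)=O(1/\lambda)$.

\paragraph{Step 2: removing the terms $q_b$.}
Fix $\omega$. The map $\mu_b\mapsto\exp(-\rho q_b(\omega))$ is well defined
and $O(\rho)$-Lipschitz. For a small constant $c>0$, there is thus a
$g\in\calG$ with $g(\mu_b)=c\exp(-\rho q_b(\omega))$ for all $b$. By Step~1,
$\exp(\rho q'_b(\omega))g(\mu'_b)=c+O(\sqrt\rho/\lambda)$.
So~\eqref{eq:two} gives, uniformly in $\omega\in[-1,1]^K$,
\begin{equation}\label{eq:cf}
\sum_b\Pi_{ab}\exp(\ii\lambda\,\omega\cdot\mu_b)
-\sum_b\Pi'_{ab}\exp(\ii\lambda\,\omega\cdot\mu'_b)=O(n^{-1/2}).
\end{equation}

\paragraph{Step 3: passing to polynomials.}
Put $\widetilde B_b=\Pi^{-1}\mu'_b$. By Step~1, we can choose a constant
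$0<\omega_0\le1/(2K)$ such that $\omega_0\lambda|\widetilde B_b-B_b|\le1$ for
all $b$. Define
\[
Z_{bc}=\exp(\ii\omega_0\lambda B_{bc}),\qquad
Z'_{bc}=\exp(\ii\omega_0\lambda\widetilde B_{bc}).
\]
Every equality between entries of $B$ also holds for $Z$. Let $j$ be a vector
of nonnegative integers with sum at most $\kappa\le K$. Then
$\omega=\omega_0(\Pi^{-1})^Tj$ lies in $[-1,1]^K$, and the exponentials
in~\eqref{eq:cf} are the values of the monomial $x^j$ at $Z_b$ and $Z_b'$. By
linearity, every polynomial $F$ of degree at most $\kappa$ satisfies
\[
\sum_b\Pi_{ab}F(Z_b)-\sum_b\Pi'_{ab}F(Z'_b)=O(n^{-1/2}\|F\|)
\qquad\text{for all }a.
\]
Multiply this system by $(\Pi')^{-1}$. We obtain~\eqref{eq:moment} with
$y=Z_a$, $y'=Z'_a$ and $\eta=O(n^{-1/2})$, where $E$ is row $a$ of
$(\Pi')^{-1}(\Pi-\Pi')$ and has $\ell_1$ norm at most $8\eps$.
Lemma~\ref{lem:poly} gives $|Z'_a-Z_a|=O(\lambda\psi_\kappa)$. Since
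$|\exp(\ii x)-1|\ge|x|/2$ for $|x|\le1$, it follows that
$|\widetilde B_a-B_a|=O(\psi_\kappa)$, and so
$|\mu'_a-\mu_a|=O(\psi_\kappa)$.

\paragraph{Step 4: recovering $B$.}
By~\eqref{eq:C2} and Step~3, $\sum_b(\Pi-\Pi')_{ab}\mu_b=O(\psi_\kappa)$.
Applying $\Pi^{-1}$ to this vector shows that row $a$ of $(\Pi-\Pi')B$ is
$O(\psi_\kappa)$. Both terms on the right of~\eqref{eq:id} are now
$O(\psi_\kappa)$, and hence so is $|B-B'|$.\qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

In this section, implied constants depend only on $K$. Put $D=|y'-y|$, and
assume $D>0$. We will show that, for a constant $c_1\ge5$,
\begin{equation}\label{eq:goal}
D\le c_1\zeta\quad\text{whenever }4D\le r\le1,\qquad
\text{where }\zeta=\eps r+\eta r^{1-\kappa}.
\end{equation}
This implies the lemma with $\eps_0=1/(8c_1)$. Indeed, taking $F$ to be a
coordinate in~\eqref{eq:moment} gives $D\le8\eps+\eta$, which suffices if
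$\eps\le\eta$. Otherwise $D\le9\eps$, so $r=D/(2c_1\eps)$ lies in $[4D,1]$.
Then~\eqref{eq:goal} gives $D/2\le c_1\eta r^{1-\kappa}$, that is,
$D^\kappa=O(\eta\eps^{\kappa-1})$.

Fix $r\in[4D,1]$. Call a function $g:[K]\to\C$ \emph{negligible} if
$\sum_bE_bg(b)=O(\zeta)$. Any function of size $O(r)$ is negligible. We
regard a polynomial $F$ as a function on the blocks through $b\mapsto F(Z_b)$.
By~\eqref{eq:moment},
\begin{equation}\label{eq:cheap}
F(y')-F(y)=\sum_bE_bF(Z_b)+O(\zeta)
\quad\text{if }\deg F\le\kappa\text{ and }\|F\|=O(r^{1-\kappa}).
\end{equation}

\subsection{Hierarchical matrices}

For blocks $b,c$ and a node $t$ containing $b$, define
\[
d(b,c)=\max\{r,|Z_b-Z_c|\},\qquad
o_t(b)=\max\Big\{r,\ \max_{u\in t}|Z_{bu}-Z_{bb}|\Big\}.
\]
The second quantity measures the oscillation of row $b$ on $t$. We have
\begin{align}
d(b,c)&\le2o_t(b)+2o_t(c)&&\text{if }b,c\in t,\label{eq:F1}\\
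o_t(b)&\le2o_t(c)+2d(b,c)&&\text{if }b,c\in t,\label{eq:F2}\\
o_t(b)&\le2d(b,c)&&\text{if }b\in t,\ c\notin t.\label{eq:F3}
\end{align}
Here~\eqref{eq:F1} holds because the two rows agree outside $t$ and
$Z_{bc}=Z_{cb}$. Inequality~\eqref{eq:F2} is the triangle inequality,
and~\eqref{eq:F3} holds because row $c$ is constant on $t$.

Call $g$ \emph{$t$-admissible} if it vanishes outside $t$ and, for
$b,c\in t$,
\[
g(b)=O(o_t(b)),\qquad g(b)-g(c)=O(d(b,c)).
\]
Recall that $y=Z_a$. Let $t^*$ be the lowest node containing $a$ with
$o_{t^*}(a)>r$, or the root if there is no such node. It is an internal node.
We prove the following by induction from the leaves.

\medskip\noindent\textbf{Claim.} \emph{If $t$ is a proper descendant of
$t^*$, then every $t$-admissible function is negligible.}
\medskip

For a leaf, such a function is $O(r)$, so the claim holds. Now let $t$ be
$t^*$ or an internal node below it, and assume the claim for the children
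$C_1,\dots,C_k$ of $t$. Step~1 applies to both kinds of node. Step~2 proves
the claim when $t\ne t^*$, and Step~3 proves~\eqref{eq:goal} when $t=t^*$.

Choose a representative $l_j\in C_j$ that minimizes $o_{C_j}$, and put
$r_j=o_{C_j}(l_j)$. If $a\in C_j$, then $o_{C_j}(a)=r$, and we choose
$l_j=a$. Write $\bar x_j$ for the coordinate $x_{l_j}$, and put
$\gamma_{ij}=Z_{l_il_j}$. On the rows indexed by $C_j$, the hierarchy and the
symmetry of $Z$ give
\[
\bar x_i=\gamma_{ij}\quad(i\ne j),\qquad |\bar x_j-\gamma_{jj}|\le r_j.
\]
Since $r_j$ is the minimum of $o_{C_j}$, the induction hypothesis implies:
\begin{itemize}
\item[(N)] If $\varphi$ is $O(1)$-Lipschitz and of size $O(r_j)$ on the disc
of radius $r_j$ about $\gamma_{jj}$, then $\varphi(\bar x_j)\one_{C_j}$ is
negligible.
\end{itemize}

\paragraph{Step 1: a polynomial that isolates one child.}
Select a child, number it $1$, and fix a scale $R\ge r_1$. Put $z=Z_{l_1}$,
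so that $\bar z_i=\gamma_{1i}$. We attach to each $j\ne1$ a factor $\phi_j$
of degree at most one.
\begin{itemize}
\item We say that $j$ has \emph{type A} if $|\bar z_j-\bar z_1|\ge R$. Put
$\phi_j=(\bar x_1-\gamma_{1j})/(\bar z_1-\gamma_{1j})$.
\item We say that $j$ has \emph{type B} if it does not have type A and there
is an $i\notin\{1,j\}$ for which one of the following holds: $i$ has type A
and $|\gamma_{ij}-\bar z_i|\ge R$, or $i$ does not have type A and
$|\gamma_{ij}-\bar z_1|\ge2R$. Choose such an $i$ and put
$\phi_j=(\bar x_i-\gamma_{ij})/(\bar z_i-\gamma_{ij})$. In the second case,
$i$ itself has type B, because $\gamma_{ij}=\gamma_{ji}$.
\item Otherwise we say that $j$ is \emph{near}. Then
\begin{equation}\label{eq:near}
|\gamma_{ij}-\bar z_i|\le3R\quad\text{for all }i\ne j.
\end{equation}
Put $\phi_j=(\bar x_j-\gamma_{jj})/(\bar z_j-\gamma_{jj})$ if
$|\bar z_j-\gamma_{jj}|\ge\max\{R,r_j\}$, and put $\phi_j\equiv1$ otherwise.
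\end{itemize}
Every denominator has modulus at least $R$. So each factor equals $1$ at $z$,
is $R^{-1}$-Lipschitz, and satisfies $\|\phi_j\|\le2/r$. The product
$P=\prod_{j\ne1}\phi_j$ has degree at most $k-1$ and the following
properties.
\begin{itemize}
\item[(P1)] $P$ vanishes on every child of type A or B.
\item[(P2)] On a near child $C_j$, $P$ is a constant of size $O(1)$ times
$\phi_j$.
\item[(P3)] If $d(l_1,l_j)>3R$ and $r_j<R$, then $\phi_j\not\equiv1$, and so
$P(Z_{l_j})=0$.
\end{itemize}
Property (P1) is immediate. For (P2), no factor other than $\phi_j$ involves
$\bar x_j$, so the other factors are constant on $C_j$, and they are bounded
by~\eqref{eq:near}. For (P3), suppose that $j$ is near, $\phi_j\equiv1$ and
$r_j<R$. Rows $l_1$ and $l_j$ agree outside $t$. They differ by at most
$R+r_1$ on $C_1$, by at most $R+r_j$ on $C_j$, and by at most $3R$ on the
other children. Hence $d(l_1,l_j)\le3R$.

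\paragraph{Step 2: the claim for $t\ne t^*$.}
Here $t$ is not the root, so $k+1\le\kappa$. Let $g$ be $t$-admissible.
By~\eqref{eq:F1} and the choice of $l_j$, each function
$(g-g(l_j))\one_{C_j}$ is $C_j$-admissible and hence negligible. It remains
to treat functions $\sum_jf_j\one_{C_j}$, which we identify with vectors
$f\in\C^k$. Call such a vector admissible if
\[
f_j=O(o_t(l_j)),\qquad f_i-f_j=O(d(l_i,l_j)).
\]
We must show that admissible vectors are negligible.

Put $R_m=\min\{o_t(l_m),\min_{i<m}d(l_i,l_m)\}$. It suffices to construct,
for each $m\in[k]$, an admissible and negligible vector whose $m$th entry is
$R_m$ and whose earlier entries vanish. Indeed, an admissible vector whose
first $m-1$ entries vanish has $m$th entry $O(R_m)$. Subtracting bounded
multiples of the constructed vectors, in order, therefore reduces any
admissible vector to zero.

Fix $m$, put $R=R_m/8$, and renumber the children so that child $m$ becomes
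child $1$. We have $o_t(l_1)\ge8R$. We need an admissible and negligible $f$
with $f_1=8R$ and with $f_j=0$ for all $j\ne1$ such that $d(l_1,l_j)\ge8R$.

If $R\le r_1$, take $f=(8R,0,\dots,0)$. This is negligible by (N) and
admissible by~\eqref{eq:F3}.

Suppose then that $R>r_1$, and form $P$ at scale $R$. Since $o_t(l_1)\ge8R$,
some child $i$ has $|\bar z_i-\bar z_1|\ge8R$, and this child has type A. Let
$w=\bar x_i-\bar x_1$, which vanishes on all rows outside $t$. Either
$a\notin t$ or $o_t(a)=r$, so $|w(y')|\le2r+2D\le3r\le3R$. Define
\[
F=8R\cdot\frac{w}{w(z)}\cdot\frac{w-w(y')}{w(z)-w(y')}\cdot P.
\]
Then $\deg F\le k+1$, $\|F\|=O(r^{-k})$, $F(z)=8R$ and $F(y')=0$.

We also have $F(y)=0$. This is clear if $a\notin t$. If $a=l_j$, then
$r_j=r<R$, and~\eqref{eq:F2} gives $8R\le2r+2d(l_1,a)$. So $d(l_1,a)>3R$, and
(P3) applies. By~\eqref{eq:cheap}, $F$ is negligible.

Let $S=\{j:d(l_1,l_j)<8R\}$, which contains $1$. Put $f_j=F(Z_{l_j})$ for
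$j\in S$, and $f_j=0$ otherwise. Each factor of $F/(8R)$ equals $1$ at $z$
and is $O(1/R)$-Lipschitz. Consequently,
\begin{equation}\label{eq:lip}
F\text{ is }O(R)\text{ and }O(1)\text{-Lipschitz on }
\{x:\max_j|\bar x_j-\bar z_j|\le24R\}.
\end{equation}

To see that $f$ is negligible, it suffices to check that every
$(F-f_j)\one_{C_j}$ is negligible.
\begin{itemize}
\item If $j\in S$, then $r_j\le16R$, by~\eqref{eq:F3} when $j\ne1$. So (N)
applies, by~\eqref{eq:lip}.
\item If $j\notin S$ has type A or B, the function is zero.
\item If $j\notin S$ is near, then $w$ is constant on $C_j$ and within $6R$
of $w(z)$. By (P2), $F$ is a bounded multiple of $R\phi_j$ on $C_j$. If
$\phi_j\not\equiv1$, then $R\phi_j$ is $1$-Lipschitz and vanishes at
$\gamma_{jj}$. If $\phi_j\equiv1$, then $R\le r_j$ by (P3). In both cases (N)
applies.
\end{itemize}

Finally, we check that $f$ is admissible. For $j\in S$ we have
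$f_j=O(|w(Z_{l_j})|)=O(o_t(l_j))$. For two indices in $S$, the Lipschitz
condition follows from~\eqref{eq:lip}. Now let $j\in S$ and $j'\notin S$. If
$d(l_j,l_{j'})\ge R/2$, it is enough that $f_j=O(R)$. Otherwise $r_{j'}<R$
by~\eqref{eq:F3}, so $F(Z_{l_{j'}})=0$ by (P3), and~\eqref{eq:lip} gives
$f_j=O(d(l_j,l_{j'}))$. This proves the claim.

\paragraph{Step 3: the node $t^*$.}
Let $C_1$ be the child of $t^*$ containing $a$, so that $z=y$ and $r_1=r$.
Form $P$ at scale $R=r$. If $t^*$ is the root, put $U\equiv1$. Otherwise
$o_{t^*}(a)>r$, so some child $i$ has type A, and we put
$U=(\bar x_i-\bar x_1)/(\bar z_i-\bar z_1)$. Let $u$ be one of
$l_1,\dots,l_k$ or a block outside $t^*$, and define
\[
F=(x_u-y_u)\,U\,P.
\]
The degree of $F$ is at most the degree of $t^*$ in $T$, and
$\|F\|=O(r^{1-\kappa})$.

We show that $F$ is negligible. It vanishes outside $t^*$ and on children of
type A or B, and it is $O(r)$ on $C_1$. On a near child $C_j$, it is a
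bounded multiple of $(x_u-y_u)\phi_j$, and $|\phi_j|\le1$ there. If
$u\ne l_j$, this is $O(r)$, by~\eqref{eq:near} or because the rows in $t^*$
agree outside $t^*$. If $u=l_j$ and $\phi_j\equiv1$, then
$|\bar z_j-\gamma_{jj}|\le r_j$, and (N) applies. If $u=l_j$ and
$\phi_j\not\equiv1$, then
\[
(\bar x_j-\bar z_j)\phi_j=-(\bar x_j-\gamma_{jj})
+\frac{(\bar x_j-\gamma_{jj})^2}{\bar z_j-\gamma_{jj}},
\qquad|\bar z_j-\gamma_{jj}|\ge r_j,
\]
and (N) applies again.

As $F(y)=0$, \eqref{eq:cheap} gives $F(y')=O(\zeta)$. Since $D\le r/4$, the
factors $U$ and $\phi_j$ have modulus at least $1/2$ at $y'$. Hence
$y'_u-y_u=O(\zeta)$.

Any remaining block $u$ lies in some $C_j$. The linear function $x_u-x_{l_j}$
is $C_j$-admissible and thus negligible. By~\eqref{eq:cheap},
$y'_u-y_u=y'_{l_j}-y_{l_j}+O(\zeta)=O(\zeta)$. This proves~\eqref{eq:goal}
for hierarchical matrices.

\subsection{The one-motif model}

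Now $\kappa=k\ge2$. Subtract the common entry between copies from every
coordinate. This changes the norms of polynomials of degree at most $k$ by a
bounded factor. Write $x=(x^{(1)},\dots,x^{(m)})$ with $x^{(c)}\in\C^k$.
There are vectors $M_1,\dots,M_k$, with $|M_b|\le2$, such that the row of
block $b$ in copy $c$ has component $c$ equal to $M_b$ and all other
components zero. We may assume that $y=(M_a,0,\dots,0)$.

Let $p\in\C^k$ satisfy $|p-M_a|<r$, and let $l\in[k]$. For each $b$ with
$|M_b-p|\ge r$, choose a coordinate $u(b)$ that attains this distance. Define
\[
Q_{p,l}(x)=(x_l-p_l)\prod_{b:\,|M_b-p|\ge r}
\frac{x_{u(b)}-M_{b,u(b)}}{p_{u(b)}-M_{b,u(b)}}.
\]
The product omits $b=a$, so $\deg Q_{p,l}\le k$ and
$\|Q_{p,l}\|=O(r^{1-k})$. The polynomial is $O(r)$ within distance $r$ of
$p$, and therefore it is $O(r)$ at every $M_b$. Also,
$|Q_{p,l}(x)|\ge2^{-k}|x_l-p_l|$ when $|x-p|\le D$.

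Suppose first that $|M_a|<r$. For any copy $c$, the point $p=y^{(c)}$ is at
distance less than $r$ from both $M_a$ and $0$. So $F=Q_{p,l}(x^{(c)})$ is
$O(r)$ on every row, and~\eqref{eq:cheap} gives
$y'^{(c)}_l-y^{(c)}_l=O(\zeta)$.

Suppose next that $R=|M_a|\ge r$, and choose $u$ with $|M_{a,u}|=R$. For
$c\ge2$, the polynomial $x^{(1)}_ux^{(c)}_l$ vanishes on every row. As
$|y'^{(1)}_u|\ge R/2$, \eqref{eq:moment} gives $|y'^{(c)}|=O(\eta/R)$, which
is $O(\zeta)$. For the first copy, put $Q=Q_{M_a,l}$ and
\[
F=Q(x^{(1)})+\sum_{c\ge2}\big(Q(x^{(c)})-Q(0)\big).
\]
At block $b$ of any copy, $F$ equals $Q(M_b)=O(r)$. As $F(y)=0$, we obtain
$F(y')=O(\zeta)$. On the ball $|x|\le R$, which contains $y'^{(c)}$ for
$c\ge2$, the gradient of $Q$ is $O((R/r)^{k-1})$. Thus
\[
Q(y'^{(c)})-Q(0)=O(\eta R^{k-2}r^{1-k})=O(\zeta).
\]
It follows that $Q(y'^{(1)})=O(\zeta)$, and so
$y'^{(1)}_l-y^{(1)}_l=O(\zeta)$. This proves~\eqref{eq:goal}.\qed

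\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:pop}}\label{app:main}

\paragraph{Upper bounds.}
By Lemma~\ref{lem:cover}, the true pair lies in $\calC$ with probability at
least $1-\alpha/2$. Work on this event. If $H_0$ holds, the test accepts. If
the test accepts, Theorem~\ref{thm:diam} places the true matrix within
$O(\psi_\kappa)$ of $\calM$. Here $\kappa=k$ for the one-motif model, and
$\kappa=\Delta(T)$ for any other $\calM\subseteq\calH_T$. This bounds
$\stest$. To bound $\sest$, output the matrix of any member of $\calC$, or
any matrix if $\calC$ is empty.

\paragraph{Lower bounds when $\eps\sqrt n<1$.}
Here $\psi_\kappa\asymp1/(n\sqrt\rho)$. Take $\sigma=\tau$, and compare
$\frac12\one\one^T$ with $\frac12\one\one^T+cH/(n\sqrt\rho)$. For testing,
let $H$ be a fixed symmetric matrix outside $\calM$. For estimation, let
$H=\one\one^T$. The Kullback--Leibler divergence between the two laws is
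$O(c^2)$, so Pinsker's inequality gives both lower bounds when $c$ is small.

\paragraph{Lower bounds when $\eps\sqrt n\ge1$.}
Let $1\le N\le\exp(\beta\eps n/4)$. Apply Proposition~\ref{prop:lower} with
$r=c'(\eps\sqrt{Nn})^{-1/\kappa}$. For small $c'$ and large $n$, the errors
of any test between $B^{(0)}$ and $B^{(1)}$ sum to more than $2\alpha$.
Moreover,
\[
hr/\lambda\asymp N^{-1/(2\kappa)}\psi_\kappa.
\]
Each model in question is a linear space containing $\one\one^T$. For
testing, it therefore suffices to find a configuration
satisfying~\eqref{eq:line} with $G^0\in\calM$ and $\dist(G^h,\calM)\ge h/2$.
For estimation, it suffices to find one with $G^0,G^h\in\calM$ and
$|G^h-G^0|\ge h$. We may assume $h\le1$. Below, $\be_1,\dots,\be_m$ are
orthonormal vectors.

\emph{The maximum degree is attained at a node $t$ other than the root, in
case i or ii.} In case ii, choose $t$ within a metablock, and let
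$t^{(1)}=t,t^{(2)},\dots,t^{(m)}$ be its copies in the metablocks that share
this motif. In case i, let $m=1$. The node $t$ has $k=\kappa-1$ children.
Give position $j\be_c$ to all blocks in the $j$th child of $t^{(c)}$, and
give position $0$ to all other blocks.

The matrix $G^0$ is a sum of $m$ terms. The $c$th term is supported on
$t^{(c)}\times t^{(c)}$ and is constant on products of children of $t^{(c)}$,
so it lies in $\calH_T$. In case ii the sum respects the motifs and vanishes
between distinct metablocks. Thus $G^0\in\calM$. Some block $a$ lies outside
all the $t^{(c)}$: in case i because $t$ is not the root, and in case ii
because there is a second motif.

For testing, take $J=\{a\}$ and $w_a=\be_1$. Row $a$ of $G^h$ takes both
values $h$ and $2h$ on $t$, whereas row $a$ of any matrix in $\calH_T$ is
constant on $t$. For estimation, let $J$ be the union of the $k$th children
of the copies, with direction $-\be_c$ in copy $c$. Then $G^h\in\calM$, and a
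diagonal entry changes by at least $h$.

\emph{The maximum degree is attained at the root, and $\calM=\calH_T$.}
Number the children of the root $C_0,\dots,C_{\kappa-1}$, and give position
$j\in\R$ to the blocks in $C_j$. Then $G^0\in\calH_T$. For testing, $T$ is
not a star, so we may take $C_0$ to contain at least two blocks. Let
$J=\{a\}$ with $a\in C_0$ and $w_a=1$. Then $G^h$ takes both values $0$ and
$h$ on $C_0\times C_1$. For estimation, take $J=C_{\kappa-1}$ with direction
$-1$. Then $G^h\in\calH_T$, and a diagonal entry changes by at least $h$.
This construction also applies to a star, and it gives the lower bound for
the unstructured SBM.

\emph{The one-motif model.} Give block $b\in[k]$ of copy $c$ the position
$b\be_c$, so that $G^0\in\calM$. For testing, let $J$ consist of the first
block of the first copy, with direction $\be_1$. The entry of $G^h$ that
joins blocks $1$ and $2$ is $2+2h$ in the first copy and $2$ in the second,
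so $\dist(G^h,\calM)\ge h$. For estimation, let $J$ consist of the first
block of every copy, with direction $\be_c$ in copy $c$. Then $G^h\in\calM$
and $|G^h-G^0|\ge2h$.

Taking $N=1$ completes the proof of Theorem~\ref{thm:main}. The testing
configurations with general $N$ prove Theorem~\ref{thm:pop}.\qed

\end{document}
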